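# Which Feature Interactions Break Explainability? A Dichotomy for Any-Order Neural Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For neural additive models (NAMs), a smallest set of features that provably determines a prediction can be found with few verification queries. Once features interact, the problem becomes $\Sigma_2^P$-hard. Recent remedies either restrict the interaction graph or replace sufficiency by a conservative *strong* variant that gives up minimality. We determine exactly which interactions cause the hardness. For every family of continuous component functions and every $\ell_\infty$ radius, we prove that one of two cases holds. In the first, strong sufficiency becomes exact once components may exchange univariate terms. For Lipschitz components, a single mixed-integer program then finds a cardinally-minimal explanation, up to any prescribed margin tolerance, on any interaction graph. In the second, the problem is $\Sigma_2^P$-hard even to approximate, and even with a margin tolerance. For unrestricted perturbations, this hardness holds for every constant factor. The second case occurs exactly when the family can express a symmetric function that has no symmetric minimizer.

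## 1 Introduction

A *sufficient explanation* is a set of input features whose values force a prediction, however the other features are perturbed [1]. The most concise ones are *cardinally-minimal*. For general neural networks, finding them is $\Sigma_2^P$-hard [2]. Thus no polynomial-time algorithm can find them, even with access to a perfect verifier, unless the polynomial hierarchy collapses.

Neural additive models [3] escape this barrier [4], but they have no feature interactions. Refaeli, Elboher, Katz and Bassan [5] asked how much tractability survives when interactions are restored. They give a $\Sigma_2^P$-hardness theorem for some constant interaction order, together with two remedies. One requires the interaction graph to have small connected components. The other, *strong sufficiency*, lets each component choose its own worst-case input. It applies to every graph, but its explanations can be far from minimal.

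Two questions remain. Which interactions are responsible for the hardness? And when can strong sufficiency be made lossless? We show that one criterion answers both.

**Our contributions.** We fix an arbitrary family $\Gamma$ of permitted component functions and leave the interaction graph unrestricted.

- **A dichotomy.** We call $\Gamma$ *frustrated* if it can express a symmetric function with no symmetric minimizer. This condition determines the complexity, for all orders and all continuous activations.
- **Hardness for every frustrated family.** Minimum explanations are $\Sigma_2^P$-hard to approximate, even with a margin gap proportional to the model's total weight (Theorem 4). Any one non-additive function, allowed with both signs, already has this effect.
- **An exact relaxation for every other family.** If components may exchange univariate terms, strong sufficiency is exact if and only if $\Gamma$ is unfrustrated (Theorem 6). The exchange and the explanation are found together by one mixed-integer linear program (MILP), with no verification queries (Theorem 7).

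The repaired method of [5] is therefore universal in the following sense. If it is not exact for a family, then no polynomial-time algorithm with an NP oracle handles that family, unless the hierarchy collapses.

The main text gives the statements and ideas. Complete proofs are in the appendix.

## 2 Preliminaries

**Notation.** Features take values in $[0,1]$. Fix a rational radius $\epsilon\in(0,1]$ and put $I(a)=[a-\epsilon,a+\epsilon]\cap[0,1]$. The case $\epsilon=1$ is that of unrestricted perturbations. The explained input $x$ is rational, and the prediction to be explained is $F(x)\ge0$. Negative predictions are handled by negating the model, up to the treatment of ties.

### 2.1 From Any-Order NAMs to $\Gamma$-NAMs

Let $\Gamma$ be any set of continuous functions $[0,1]^k\to\mathbb R$, where $k$ may vary.

**Definition 1 ($\Gamma$-NAM).** A *$\Gamma$-NAM* is a model
$$F(z)=b+\sum_{j\in J}f_j(z_{T_j}),$$
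where $b$ is rational and each component has the form $f_j=w_j\,f(z_{i_1},\dots,z_{i_k})$, with $f\in\Gamma$ and rational $w_j\ge0$. Indices may repeat, and $T_j$ is the set of indices used. The *total weight* is $W=\sum_jw_j$.

Weights of both signs are modelled by placing both $f$ and $-f$ in $\Gamma$.

### 2.2 Sufficient and Strongly Sufficient Explanations

A *completion* of $S\subseteq[n]$ is a point $z$ with $z_S=x_S$ and $z_i\in I(x_i)$ for all $i$. With all minima taken over completions, the *margin* and *strong margin* of $S$ are
$$\operatorname{mar}(S)=\min_zF(z),\qquad \operatorname{str}(S)=b+\sum_j\min_zf_j(z_{T_j}).$$
The set $S$ is *sufficient* if $\operatorname{mar}(S)\ge0$, and *strongly sufficient* [5] if $\operatorname{str}(S)\ge0$. Always $\operatorname{str}(S)\le\operatorname{mar}(S)$.

## 3 Frustrated Interactions

A *variable* has a rational center $a$ and ranges over $I(a)$. For a finite set $V$ of variables, let $X_V$ be the product of their ranges.

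A *gadget* is a $\Gamma$-NAM whose features are divided into terminals $V$, auxiliary variables, and constants frozen at rational values. Its *value* is the function on $X_V$ obtained by minimizing over the auxiliary variables. Let $\mathcal C(V)$ be the uniform closure of the set of gadget values. We write $\mathcal C$ when $V$ is understood.

**Definition 2 (Frustration).** The pair $(\Gamma,\epsilon)$ is *frustrated* if there are tuples of variables $y,y'$ with matching ranges and a function $H\in\mathcal C$ such that
$$H(y,y')=H(y',y)\qquad\text{and}\qquad\min_{y,y'}H(y,y')<\min_yH(y,y).$$

**Proposition 3.** The following hold at every radius.

1. If $\Gamma$ contains $f$ and $-f$, and $f$ is not a sum of univariate functions, then $\Gamma$ is frustrated.
2. The family of convex functions is unfrustrated. So are the family of nondecreasing functions and the family of submodular functions.

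The submodular family contains arbitrary main effects, all convex functions of a difference $z_i-z_j$, and all terms $-\mathrm{ReLU}(\sum_i\alpha_iz_i-c)$ with $\alpha_i\ge0$.

Discretizing the features can change the classification. The function $|z_1+z_2-1|$ is convex, hence unfrustrated. On the grid $\{0,1/m,\dots,1\}$ with $m$ odd, it has no symmetric minimizer. Our proofs therefore work directly in the continuous domain.

## 4 Hardness of Computing Minimal Explanations for Frustrated Interactions

We study a promise problem that allows error in both size and margin.

> **Gap-MSE$(\Gamma,\epsilon,K,\delta)$.** Given a $\Gamma$-NAM $F$ of total weight $W>0$, an input $x$ with $F(x)>0$, and a budget $B$, distinguish the following cases.
>
> *Yes:* some $S$ with $|S|\le B$ has $\operatorname{mar}(S)\ge\delta W$.
>
> *No:* every $S$ with $|S|\le KB$ has $\operatorname{mar}(S)\le-\delta W$.

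**Theorem 4.** Let $(\Gamma,\epsilon)$ be frustrated.

1. There are a finite $\Gamma_0\subseteq\Gamma$ and constants $K>1$ and $\delta>0$ such that Gap-MSE$(\Gamma_0,\epsilon,K,\delta)$ is $\Sigma_2^P$-hard.
2. If $\epsilon=1$, such $\Gamma_0$ and $\delta$ exist for every $K>1$. Hardness persists when the set in the Yes case must also satisfy $\operatorname{mar}(S)\ge(1-1/K)F(x)$.

For example, with unrestricted perturbations, an explanation of size $B$ may retain 99% of the score, yet an NP oracle does not suffice to find a sufficient explanation of size $100B$.

The proof has four steps. First, frustration lets $\Gamma$ simulate Boolean variables. Second, it yields a *switch*, through which fixing features constrains a simulated bit. Third, a product construction turns a small gap in a quantified formula into a large gap in explanation size. Finally, replication makes it useless to fix the features that carry out the simulation.

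## 5 An Exact Relaxation for Unfrustrated Interactions

### 5.1 Rebalancing the Components

The strong margin depends on how the model is written as a sum. We optimize over this choice.

**Definition 5 (Rebalancing).** A *rebalancing* $\lambda$ consists of continuous univariate functions $\lambda_{ji}$, for $i\in T_j$, such that $\sum_{j:\,i\in T_j}\lambda_{ji}=0$ for every feature $i$. It replaces $f_j$ by $f_j+\sum_{i\in T_j}\lambda_{ji}(z_i)$. The resulting strong margin is $\operatorname{str}_\lambda(S)$.

Rebalancing does not change $F$, so $\operatorname{str}_\lambda(S)\le\operatorname{mar}(S)$.

**Example.** Let $F(z)=\sum_{i<n}|z_i-z_{i+1}|-\frac12$, with $x_i=\frac{i-1}{n-1}$ and $\epsilon=1$. The set $\{1,n\}$ is sufficient, but every strongly sufficient set has at least $n/2$ features. For each interior feature $i$, subtract $z_i$ from the component on its left and add it to the component on its right. The set $\{1,n\}$ now has strong margin $\frac12$.

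**Theorem 6.** The pair $(\Gamma,\epsilon)$ is unfrustrated if and only if
$$\operatorname{mar}(S)=\sup_\lambda\operatorname{str}_\lambda(S)$$
for every $\Gamma$-NAM, every input $x$ and every set $S$.

The idea is that a gap between the two sides produces a highly symmetric gadget with no invariant minimizer. We show that a symmetry of order two must then already fail.

### 5.2 Finding Cardinally-Minimal Explanations Using One MILP

Suppose $f_j$ is $L_j$-Lipschitz in the $\ell_\infty$ norm, and put $L=\sum_jL_j$. Fix a tolerance $\eta>0$. Choose a grid $Z_i\subseteq I(x_i)$ that contains $x_i$ and both endpoints, with gaps at most $\eta/L$. With binary variables $s_i$ and real variables $t_j$ and $\lambda_{ji}(a)$, minimize $\sum_is_i$ subject to

$$\sum_{j:\,i\in T_j}\lambda_{ji}(a)=0\qquad\forall i,\ \forall a\in Z_i,\tag{1}$$

$$t_j\le f_j(a)+\sum_{i\in T_j}\lambda_{ji}(a_i)+L_j\sum_{i\in T_j:\,a_i\ne x_i}s_i\qquad\forall j,\ \forall a\in\prod_{i\in T_j}Z_i,\tag{2}$$

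$$b+\sum_jt_j\ge\eta.\tag{3}$$

Return $S=\{i:s_i=1\}$, or $[n]$ if the program is infeasible.

**Theorem 7.** For every model, the returned set $S$ is sufficient. If $(\Gamma,\epsilon)$ is unfrustrated, then
$$|S|\le\min\{|S'|:\operatorname{mar}(S')\ge\eta\}.$$

**Complexity.** At order $k$, the program has $n$ binary variables and at most $|J|(L/\eta+3)^k$ constraints of type (2). For ReLU components with rational weights, its coefficients are obtained by forward passes.

Taking $\eta=\delta W$ places Gap-MSE in NP for every finite unfrustrated family of such components, for all $K\ge1$ and $\delta>0$. Theorems 4 and 7 thus classify the same problem. NP-hardness can remain on the tractable side, since $F=\frac12-\sum_{ij\in E}z_iz_j$ with $x=0$ and $\epsilon=1$ encodes Vertex Cover.

## 6 Related Work

**Formal XAI.** Besides [4, 5], the closest work is that of Cooper and Marques-Silva [6]. Over finite domains, they derive a P versus NP-hard dichotomy for finding one *subset-minimal* explanation from the theory of cost functions. They identify monotone and submodular scores as tractable for that task, and they show that cardinal minimality becomes NP-hard when a non-additive function is added to the univariate ones. Our classification concerns the next level of the hierarchy, which decides whether verifiers and MILP solvers suffice. Umans [7] proved polynomial-factor $\Sigma_2^P$-inapproximability for related problems on Boolean formulas and circuits.

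**Valued constraint satisfaction and relaxations.** On finite domains, Thapper and Živný [8], building on [9], proved that minimizing a sum of cost functions is either solved by the basic linear program or NP-hard. Lemmas A.3, A.6 and A.7 are continuous counterparts of their results, which we prove as tools. Bodirsky, Mamino and Viola [10] treat tractable piecewise linear classes. Rebalancing is the reparametrization used in MAP inference [11], and Ruozzi [12] studies its exactness in continuous models through graph covers. Dualizing an inner linear program to obtain one MILP is standard in interdiction [13].

## 7 Conclusion

When the interaction graph is unrestricted, frustration determines whether interactions put minimal explanations beyond the reach of verifiers. Unfrustrated families admit a lossless form of strong sufficiency, however densely their features interact. Every other family is $\Sigma_2^P$-hard, even approximately. Constraining the shape of the components is therefore an alternative to sparsity when designing models with provable explanations.

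## References

[1] A. Ignatiev, N. Narodytska, J. Marques-Silva. Abduction-based explanations for machine learning models. AAAI, 2019.

[2] P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS, 2020.

[3] R. Agarwal et al. Neural additive models: interpretable machine learning with neural nets. NeurIPS, 2021.

[4] S. Bassan et al. Provably explaining neural additive models. arXiv:2602.17530, 2026.

[5] I. Refaeli, Y. Y. Elboher, G. Katz, S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. arXiv:2611.11224, 2026.

[6] M. C. Cooper, J. Marques-Silva. Tractability of explaining classifier decisions. *Artificial Intelligence* 316, 2023.

[7] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.

[8] J. Thapper, S. Živný. The complexity of finite-valued CSPs. *J. ACM* 63(4), 2016.

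[9] V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. *SIAM J. Comput.* 44(1), 2015.

[10] M. Bodirsky, M. Mamino, C. Viola. Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298.

[11] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE TPAMI* 29(7), 2007.

[12] N. Ruozzi. Exactness of approximate MAP inference in continuous MRFs. NeurIPS, 2015.

[13] R. K. Wood. Deterministic network interdiction. *Math. Comput. Modelling* 17(2), 1993.

[14] I. Haviv, O. Regev, A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing* 3, 2007.

[15] K. Menger. Untersuchungen über allgemeine Metrik. *Math. Ann.* 100, 1928.

[16] E. Boros, P. L. Hammer. Pseudo-Boolean optimization. *Discrete Appl. Math.* 123, 2002.

[17] D. Haussler, N. Littlestone, M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115(2), 1994.

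# Appendix

Appendix A discusses limitations, and Appendix B collects background. Appendix C proves Theorem 4. Appendix D contains the remaining proofs.

## A Limitations

The classification concerns $\ell_\infty$ neighborhoods and is worst-case over interaction graphs. The MILP has size polynomial in $L/\eta$, rather than in its logarithm, and exponential in the order. We do not claim exact minimality at zero tolerance, and we give no procedure for deciding whether an arbitrary family is frustrated. The MILP has not been evaluated experimentally.

## B Additional Background

### B.1 Imported results

**Theorem A.1 (Haviv, Regev and Ta-Shma [14]).** There are constants $\Lambda\ge1$ and $\gamma_0\in(0,1]$ for which the following promise problem is $\Sigma_2^P$-hard. The input is a 3-CNF $\varphi(a,y)$ with $m$ clauses, in which each variable occurs at most $\Lambda$ times.

- *Yes:* for some $a^*$, every $y$ violates at least $\gamma_0m$ clauses.
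- *No:* for every $a$, some $y$ satisfies all clauses.

In a metric space, $q$ lies *between* $p$ and $p'$ if $d(p,q)+d(q,p')=d(p,p')$. Menger's theorem [15] says that a complete metric space is geodesic if every two distinct points have a third point between them.

We also use Rosenberg's quadratization (see [16]): every real function of finitely many bits is the minimum, over auxiliary bits, of a quadratic polynomial.

### B.2 Expressible functions

The set $\mathcal C(V)$ is a closed, separable convex cone of continuous functions, and it contains all real constants. The class $\mathcal C$ is closed under three operations:

- renaming or identifying variables with equal ranges;
- minimizing over a variable;
- substituting a value for a variable (for irrational values, by uniform continuity).

Two points of $X_V$ are *twins* if every member of $\mathcal C(V)$ agrees on them. Twins are also interchangeable in members of $\mathcal C$ with further arguments, since those arguments can be substituted.

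Let $G$ be a group of range-preserving permutations of $V$, and let $\mathcal C^G$ be the set of $G$-invariant members of $\mathcal C(V)$. Call $H\in\mathcal C^G$ *generic* if every $U\in\mathcal C^G$ is constant on $\arg\min H$. The next lemma adapts the standard proof of generic differentiability of convex functions.

**Lemma A.2.** Generic functions are dense in $\mathcal C^G$.

**Proof.** Fix $U\in\mathcal C^G$ and $\delta>0$. Consider the set of $H\in\mathcal C^G$ for which $U$ oscillates by less than $\delta$ on $\arg\min H$. This set is open: if $H_n\to H$ uniformly, then limit points of minimizers of $H_n$ minimize $H$.

It is also dense. The concave function $t\mapsto\min(H+tU)$ is differentiable at arbitrarily small $t>0$. At such a $t$, every minimizer $z$ of $H+tU$ has $U(z)$ equal to the derivative.

Now apply Baire's theorem, with $U$ ranging over a countable dense set and $\delta\in\{1,\frac12,\frac13,\dots\}$. $\square$

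## C Proof of Theorem 4

Throughout this appendix, $(\Gamma,\epsilon)$ is frustrated.

### C.1 Simulating bits

**Lemma A.3.** There are a tuple of variables $V$, whose copies we call *blocks*, and points $\mathbf 0,\mathbf 1\in X_V$ with the following properties.

1. Some $\hat d(p,q)\in\mathcal C$ is nonnegative everywhere and equals $\mathbb I[p\ne q]$ on $\{\mathbf 0,\mathbf 1\}^2$.
2. For every finite $\mathcal A\subseteq\mathcal C$ and $\delta>0$, there are a nonnegative $P\in\mathcal C(V)$ with $P(\mathbf 0)=P(\mathbf 1)=\delta$ and a map $\rho:X_V\to\{\mathbf 0,\mathbf 1\}$ such that the following holds. Replacing a block argument $p$ of any member of $\mathcal A$ by $\rho(p)$ changes its value by at most $P(p)$, whatever the other arguments are.
3. Every function $\{\mathbf 0,\mathbf 1\}^k\to\mathbb R$ extends to a member of $\mathcal C$.

**Proof.** The strict inequality in Definition 2 is an open condition. By Lemma A.2, we may take its witness $H$ to be generic for the swap $p=(p_1,p_2)\mapsto\bar p=(p_2,p_1)$. Let $V$ be its variables, normalize $\min H=0$, and put $R=\arg\min H$. Genericity gives
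$$U(p)+U(\bar p)\ \text{ is constant on }R,\qquad\text{for every }U\in\mathcal C(V).\tag{4}$$
Minimizing a member of $\mathcal C$ over an argument $q\in R$ yields a member of $\mathcal C$. To see this, add $\beta H(q)$, minimize over $X_V$, and let $\beta\to\infty$. The convergence is uniform by Dini's theorem.

*Step 1: a distance on $R$.* Put
$$d(p,q)=H(p_1,q_2)+H(q_1,p_2)\ge0.$$
Then $d(p,q)=d(q,p)=d(\bar p,\bar q)$, and $d(p,p)=0$ on $R$. By (4), the quantity
$$d(p,q)+d(\bar p,q)=d(p,q)+d(p,\bar q)$$
depends on neither $p\in R$ nor $q\in R$. At $q=p$ it equals $H(p_1,p_1)+H(p_2,p_2)>0$. After scaling $H$,
$$d(\bar p,q)=1-d(p,q)\qquad(p,q\in R).\tag{5}$$

If $p,q\in R$ and $d(p,q)=0$, then $p$ and $q$ are twins. Indeed, $(p_1,q_2)\in R$. For any $u\in\mathcal C$ of half a block, (4) gives $u(p_1)+u(p_2)=u(p_1)+u(q_2)$. So $p_2$ and $q_2$ are twins, and likewise $p_1$ and $q_1$.

*Step 2: inequalities transfer from two points to $R$.* Fix $c\in R$. Let $Q$ be a real linear combination of distances between $R$-valued unknowns, some of which may be pinned to $c$ or $\bar c$. We claim that $Q$ has a minimizer with all values in $\{c,\bar c\}$. By (5), $Q$ is the restriction of a member of $\mathcal C$.

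Induct on the number of unpinned unknowns. Choose one, and let $g(p)$ be the minimum of $Q$ when it equals $p$. By induction, $g(c)$ and $g(\bar c)$ are attained by $\{c,\bar c\}$-valued assignments $\alpha$ and $\alpha'$. Form a new assignment that keeps the common value where $\alpha=\alpha'$, takes $p$ where $(\alpha,\alpha')=(c,\bar c)$, and takes $\bar p$ where $(\alpha,\alpha')=(\bar c,c)$.

By (5), its cost is an affine function $\phi$ of $t=d(p,c)\in[0,1]$, with $\phi(0)=g(c)$ and $\phi(1)=g(\bar c)$. Hence $g(p)\le\phi(t)$ and $g(\bar p)\le\phi(1-t)$. But (4) gives
$$g(p)+g(\bar p)=\phi(0)+\phi(1)=\phi(t)+\phi(1-t).$$
So $g(p)=\phi(t)\ge\min\{g(c),g(\bar c)\}$, proving the claim.

Every linear inequality between distances that holds on a two-point space therefore holds on $R$. This includes the triangle inequality and the pentagonal inequality
$$\sum_{i=1}^3\bigl(d(a_i,p)+d(a_i,q)\bigr)\ge\sum_{i<j}d(a_i,a_j)+d(p,q).\tag{6}$$

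*Step 3: medians.* Fix $a_1,a_2\in R$, and let
$$g(p)=\min_{q\in R}\bigl(d(a_1,q)+d(a_2,q)+d(p,q)\bigr).$$
Let $h(p)$ be half the perimeter of the triangle $a_1a_2p$. The triangle inequality gives $g\ge h$, and (5) gives $h(p)+h(\bar p)=d(a_1,a_2)+1$. By (4), and by trying $q=a_1$ and $q=a_2$ respectively,
$$g(p)+g(\bar p)=g(a_1)+g(\bar a_1)\le d(a_1,a_2)+1.$$
Thus $g=h$. Every triple therefore has a *median*, a point whose total distance to the triple is half the perimeter.

*Step 4: rectangles.* If $q$ lies between $a_1$ and $a_2$, then some $q'\in R$ satisfies
$$d(q',\cdot)=d(a_1,\cdot)+d(a_2,\cdot)-d(q,\cdot)\quad\text{on }R.\tag{7}$$
Indeed, the triple $a_1,a_2,\bar q$ has perimeter $2$. Let $q'$ be its median. Inequality (6), applied to this triple and the pair $p,q'$, gives "$\le$" in (7) at every $p$. Each side of (7) sums to $1$ over $p$ and $\bar p$, so equality holds.

*Step 5: an empty interval.* We claim that there are $\mathbf 0,\mathbf 1\in R$ at positive distance such that every point between them has distance zero from one of them.

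Suppose not. Identify points at distance zero. The resulting metric space is compact, and by Menger's theorem it is geodesic. So for every $m$ there is a chain $c=q_0,\dots,q_m=\bar c$ with steps of length $1/m$. Its increments $\Delta_i=d(q_i,\cdot)-d(q_{i-1},\cdot)$ satisfy $|\Delta_i|\le1/m$.

Since $d(c,\bar c)=1$, each interior point of such a chain lies between its neighbors. Replacing it according to (7) exchanges two adjacent increments. The new steps have length at most $1/m$, and hence exactly $1/m$. The increments can thus be put in any order. In particular, for every $A\subseteq[m]$ some $p_A\in R$ satisfies
$$d(p_A,\cdot)=d(c,\cdot)+\sum_{i\in A}\Delta_i.$$
For uniformly random $A$ and fixed $q$, the distance $d(p_A,q)$ has mean $\frac12$ and variance at most $\frac1{4m}$. By Chebyshev's inequality, it is at most $\frac14$ with probability at most $4/m$. For large $m$, this contradicts the existence of a finite $\frac14$-net of $R$.

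*Step 6: the three properties.* For property 1, take $\hat d=d/d(\mathbf 0,\mathbf 1)$.

For property 2, consider the largest change that replacing an argument $p$ by $\mathbf 0$ can cause in a member of $\mathcal A$, and the same quantity for $\mathbf 1$. Let $\kappa(p)$ be the smaller of the two, and let $\rho(p)$ attain it. The function $\kappa$ is continuous. Put
$$u(p)=d(\mathbf 0,p)+d(p,\mathbf 1)-d(\mathbf 0,\mathbf 1).$$
On $R$, this function is nonnegative and vanishes only at twins of $\mathbf 0$ or $\mathbf 1$, where $\kappa=0$. By compactness, $\kappa<\delta+\alpha u$ on $R$ for some $\alpha\ge0$. By compactness again, $\kappa\le P:=\delta+\alpha u+\beta H$ on all of $X_V$ for some $\beta\ge0$.

For property 3, (5) makes $\mathbb I[p\ne q]$ available with both signs. With substitution of $\mathbf 0$, this gives every quadratic polynomial in bits. By property 2, minimizing over an auxiliary bit is a uniform limit of minimizations over $X_V$. Quadratization finishes the proof. $\square$

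**Compiling a Boolean sum.** Consider a sum of $N$ terms from a finite list $\mathcal A\subseteq\mathcal C$. Add $P(p)$ for each occurrence of a block $p$. Then replace each term and each penalty by a gadget that approximates it within $\delta$ and has its own auxiliary variables. For any values of the non-block arguments, the minimum of the result is within $O(\delta N)$ of the minimum of the original sum over Boolean blocks. The implied constant depends only on $\mathcal A$, and only finitely many different gadgets are used.

### C.2 Switches

A *switch* of width $\nu$ and leak $r\ge0$ is a function $\sigma(p,e)\in\mathcal C$, where $p$ is a block and $e$ is a tuple of $\nu$ variables with center $x_e$, such that
$$\min_e\sigma(\mathbf 0,e)=\min_e\sigma(\mathbf 1,e)=0,\qquad\sigma(\mathbf 1,x_e)=r,\qquad\sigma(\mathbf 0,x_e)=r+1.$$

**Lemma A.4.** After possibly exchanging $\mathbf 0$ and $\mathbf 1$, a switch of width $1$ exists. If $\epsilon=1$, there are switches of width $|V|$ with arbitrarily small leak.

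**Proof.** Suppose that for some $U(p,e)\in\mathcal C$, with $e$ a single variable, the quantity
$$U(p,x_e)-\min_eU(p,e)$$
differs at $p=\mathbf 0$ and $p=\mathbf 1$. Adding a function of the bit $p$ and rescaling gives a switch.

Suppose instead that no such $U$ exists. Take any gadget whose terminals form one block $p$, and let $g$ be its value. Freezing an auxiliary variable at its center then leaves $g(\mathbf 1)-g(\mathbf 0)$ unchanged. Freezing all of them in turn shows that this difference depends only on the components that contain a variable of $p$.

Now compile $\min_q\hat d(p,q)$ and $\min_q(\hat d(p,q)+\hat d(q,\mathbf 0))$ with small $\delta$, keeping $p$ as a terminal and using the same gadgets for the terms that involve $p$. The two differences are close to $0$ and $1$ respectively, although the components containing $p$ are the same. This is a contradiction.

If $\epsilon=1$, all ranges equal $[0,1]$, so centers can be chosen freely. Take a rational $x_e$ close to $\mathbf 1$ and rescale $\hat d(p,e)$. $\square$

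### C.3 Amplifying the size gap

For a Boolean sum $\Psi$ with distinguished bits called *marks*, let $\operatorname{val}(A)$ be the minimum of $\Psi$ when all marks in $A$ equal $1$. The following construction uses a leave-one-out idea in the spirit of [17].

**Lemma A.5.** Put $\gamma=\gamma_0/(3\Lambda)$, and fix an integer $t\ge1$. From an instance of Theorem A.1, one can compute in polynomial time an integer $N\ge m$ and a sum $\Psi$ of $O(N)$ terms from a fixed finite list. There are $2^tN$ marks. Each occurs in only one term, and that term takes values in $[0,t]$. Moreover:

1. In the Yes case, some set $A$ of $N$ marks has $\operatorname{val}(A)\ge\gamma tN$.
2. In the No case, $\operatorname{val}(A)\le\sqrt t\,|A|$ for every $A$.
3. In both cases, the set of all marks has value $\gamma tN$, attained by setting every other bit to $0$.

**Proof.** By deleting or adding unused variables, assume that $a$ has $\ell=3m$ coordinates. Let $\operatorname{viol}(a,y)$ count the violated clauses. In the Yes case, bounded occurrence gives
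$$\operatorname{viol}(a,y)+\|a-a^*\|_1\ge\gamma_0m/\Lambda=\gamma\ell\qquad\text{for all }a,y.\tag{8}$$

Put $N=\ell^t$. Create a mark $p_{u,\alpha}$ for each $u\in[\ell]^t$ and $\alpha\in\{0,1\}^t$. Erasing position $j$ from $(u,\alpha)$ gives the *context* $c(j,u,\alpha)=(j,u_{-j},\alpha_{-j})$. Each context $c$ receives its own copy $(a^c,y^c)$ of the formula's variables. Define
$$\Psi_0=\sum_c\operatorname{viol}(a^c,y^c)+\sum_u\min\Bigl\{t,\ \sum_\alpha\sum_{j=1}^tp_{u,\alpha}\,\mathbb I\bigl[a^{c(j,u,\alpha)}_{u_j}\ne\alpha_j\bigr]\Bigr\}.$$
With one further bit $o$, let $\Psi=o\,\Psi_0+(1-o)\gamma tN$. Expanded term by term, with the last summand split into $N$ equal terms, this has the required form.

For part 1, take the marks $(u,(a^*_{u_1},\dots,a^*_{u_t}))$. There is one for each $u$, and it has at most $t$ disagreements, so the truncation at $t$ does not reduce its contribution. Exactly $t\ell^{t-1}$ contexts agree with $a^*$. Each contributes at least $\operatorname{viol}(a^c,y^c)+\|a^c-a^*\|_1$. By (8), $\Psi_0\ge\gamma tN$, and so $\Psi\ge\gamma tN$ for either value of $o$.

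For part 2, set $o=1$ and turn on exactly the marks in $A$. In context $c$, choose $a^c_i$ so that inserting $(i,a^c_i)$ at the erased position gives a mark in $A$, whenever possible. Choose $y^c$ to satisfy all clauses. A mark $(u,\alpha)\in A$ now disagrees at position $j$ only if flipping $\alpha_j$ gives another mark in $A$. If $A$ has $k_u$ marks with first entry $u$, the term of $u$ is therefore at most $\min\{t,k_u^2\}\le\sqrt t\,k_u$.

For part 3, suppose all marks are on. For each $u$ and $j$, some $\alpha$ disagrees at position $j$. Hence $\Psi_0\ge tN\ge\gamma tN$, and $o=0$ is optimal. $\square$

### C.4 The reduction

**Proof of Theorem 4.** *Parameters.* For a switch of width $\nu$ and leak $r$, put
$$Y=\gamma t+tr,\qquad Z=(\sqrt t+tr)K\nu,\qquad\Delta=Y-Z.$$
For part 1, take $\nu=1$, $t>\gamma^{-2}$, and $K>1$ so close to $1$ that $\Delta>0$. For part 2, $K$ is given. Take $\nu=|V|$, then $t>(2K\nu/\gamma)^2$, and then $r\le t^{-1/2}$. This ensures
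$$\Delta\ge\Delta_0:=\gamma t-2\sqrt t\,K\nu>0.$$
Fix $0<\xi\le\Delta/10$. All these parameters, and the gadgets below, are independent of the input formula. By taking disjoint copies of the formula, we may assume that $N$ is large.

*Construction.* Represent each bit of $\Psi$ by a block. For each mark $p$, add $t\,\sigma(p,e_p)$, where $e_p$ is a fresh tuple. Suppose that $e_p$ is frozen at its center for $p\in A$ and is free otherwise. The minimum over Boolean blocks and free tuples is then
$$\operatorname{val}(A)+tr|A|.\tag{9}$$
Indeed, turning off a mark in $A$ costs $t$ at its switch and saves at most $t$ elsewhere.

Compile this sum into a gadget $E$ whose corresponding minimum is within $\xi N$ of (9) for every $A$. It uses a finite $\Gamma_0\subseteq\Gamma$ and $C=O(1)$ distinct constants. Its total weight and its supremum norm are $O(N)$.

Represent each constant by one feature centered at that constant. Take $N^2$ copies of $E$ that share the constants and the tuples $e_p$, and are otherwise disjoint. Let $F$ be their average plus a bias $b$, where $-b/N$ is a fixed rational within $\Delta/10$ of $(Y+Z)/2$. Let $x$ be the vector of centers, and put $B=\nu N+C$. Then $W=O(N)$.

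*Yes case.* Let $S$ consist of the constants and the tuples $e_p$ for the set $A$ of Lemma A.5(1). Then $|S|=B$. Under any completion, every copy of $E$ has value at least $(Y-\xi)N$. Hence
$$\operatorname{mar}(S)\ge b+(Y-\xi)N\ge\Delta N/4.$$

*No case.* Let $|S|\le KB$, and let $A$ be the set of marks whose tuple meets $S$. Leave the constants, and the tuples $e_p$ with $p\in A$, at their centers. Choose a minimizer of $E$ subject to these conditions. Use it for the other shared tuples and in every copy whose private features avoid $S$. In the remaining $O(N)$ copies, leave the private features at their centers.

This is a completion of $S$, and the exceptional copies affect the average by $O(1)$. Since $|A|\le KB$, Lemma A.5(2) gives
$$\operatorname{mar}(S)\le b+(Z+\xi)N+O(1)\le-\Delta N/4.$$

*The prediction is positive.* Applying (9) to the set of all marks gives $F(x)\ge b+(Y-\xi)N\ge\Delta N/4$ in both cases. Since $W=O(N)$, a constant $\delta>0$ with $\delta W\le\Delta N/4$ exists. This proves the hardness of Gap-MSE in both parts.

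*Retaining the score when $\epsilon=1$.* Changing the centers of private features changes no range, so the estimates above are unaffected. Center the blocks at rational points close to the assignment of Lemma A.5(3). Center each gadget's auxiliary variables close to a corresponding minimizer. Only a finite table of such choices is needed. With sufficient accuracy,
$$F(x)\le b+(\gamma t+2^ttr+2\xi)N.$$
Choose $r$ and $\xi$ so small that $2^ttr+3\xi\le\Delta_0/(4K)$. In the Yes case,
$$F(x)-\operatorname{mar}(S)\le(2^ttr+3\xi)N\le F(x)/K.\qquad\square$$

## D Omitted Proofs

### D.1 Proofs for Section 3

**Proof of Proposition 3.** For part 1, some restriction $g$ of $f$ to two coordinates has a nonzero mixed difference
$$H\bigl((s,t),(s',t')\bigr)=g(s,t)-g(s,t')-g(s',t)+g(s',t'),$$
since otherwise $f$ would be additive. By subdividing the rectangle, we may assume that each of its sides lies in a range $I(a)$. Then $H\in\mathcal C$ is symmetric and vanishes on the diagonal. It changes sign when $t$ and $t'$ are exchanged, so its minimum is negative.

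For part 2, each family satisfies
$$f(\omega_1(z,z'))+f(\omega_2(z,z'))\le f(z)+f(z')$$
for symmetric coordinatewise operations $\omega_1,\omega_2$. Take both to be the midpoint for convex functions, both to be the minimum for nondecreasing functions, and the minimum and maximum for submodular functions. These operations preserve intervals and constants, so the inequality passes to $\mathcal C$. Applied to a minimizer $(y,y')$ of a symmetric $H$ and to $(y',y)$, it yields a minimizer on the diagonal. $\square$

### D.2 Proofs for Section 5

**Lemma A.6.** Let $(\Gamma,\epsilon)$ be unfrustrated. Let $G$ be generated by involutions and act freely on $V$, preserving ranges. Then every $H\in\mathcal C^G$ has a $G$-invariant minimizer.

**Proof.** The conclusion is preserved under uniform limits, so we may assume that $H$ is generic. Put $R=\arg\min H$. Fix $z\in R$, an involution $\tau\in G$, and a variable $v$. Let $y^\flat$ denote $y$ with its coordinate $v$ replaced by $y_{\tau v}$. Define
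$$U(y)=H(y^\flat),\qquad U'(y)=\sum_{g\ne1}U(y\circ g).$$
Both belong to $\mathcal C$. Their sum is $G$-invariant, so it is constant on $R$.

Since $\tau$ pairs up the variables and the family is unfrustrated, $\beta H(y)+U'(y)+U'(y\circ\tau)$ has a $\tau$-invariant minimizer for every $\beta>0$. Compare it with $z$, let $\beta\to\infty$, and take a limit point. This gives a $\tau$-invariant $y\in R$ with
$$2U'(y)\le U'(z)+U'(z\circ\tau).$$
As $U+U'$ is constant on $R$ and $y^\flat=y$,
$$U(z)+U(z\circ\tau)\le2U(y)=2\min H.$$
Since $U\ge\min H$ everywhere, $z^\flat\in R$.

For any univariate $u\in\mathcal C$, the invariant function $\sum_{w\in Gv}u(y_w)$ therefore agrees at $z$ and $z^\flat$. Thus $z_v$ and $z_{\tau v}$ are twins. This holds for all $v$ and $\tau$, so the values of $z$ along each orbit are twins. Replacing them by one representative gives an invariant minimizer. $\square$

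Call distributions $\mu_j$ on the local completions $z_{T_j}$ *consistent* if their marginals agree on every shared feature.

**Lemma A.7.** Let $(\Gamma,\epsilon)$ be unfrustrated. For consistent, finitely supported distributions with rational probabilities,
$$b+\sum_j\mathbb E_{\mu_j}f_j\ge\operatorname{mar}(S).$$

**Proof.** Treat the features in $S$ as constants. Let $m$ be a common denominator of the probabilities. Write the marginal of feature $i$ as a list $a_i(1),\dots,a_i(m)$ of equally likely values, and write $\mu_j$ as a list of $m$ equally likely tuples. By consistency, there are permutations $\pi_{ji}$ of $[m]$ such that the $l$-th tuple has coordinates $a_i(\pi_{ji}(l))$.

Let $G$ be the symmetric group on $[m]$. Introduce variables $y_{i,g}\in I(x_i)$ for $i\notin S$ and $g\in G$, and put
$$H(y)=b+\frac1{m!}\sum_j\sum_{g\in G}f_j\bigl(x_{T_j\cap S},\,(y_{i,\pi_{ji}g})_{i\in T_j\setminus S}\bigr).$$
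This function belongs to $\mathcal C$ and is invariant under the free action of $G$ by right multiplication. Invariant assignments correspond to completions of $S$, and on them $H=F$. So $\min H=\operatorname{mar}(S)$ by Lemma A.6. The assignment $y_{i,g}=a_i(g(1))$ has value $b+\sum_j\mathbb E_{\mu_j}f_j$. $\square$

**Proof of Theorem 7.** *Sufficiency.* The set $[n]$ is sufficient because $F(x)\ge0$. Otherwise, take a feasible solution and extend each $\lambda_{ji}$ by linear interpolation. By (1), this is a rebalancing.

Given a completion $z$ of $S$, round each coordinate randomly to a neighboring grid point, preserving its mean. Coordinates in $S$ do not move, so the last term of (2) vanishes. Taking expectations in (2) gives
$$t_j\le f_j(z_{T_j})+\sum_{i\in T_j}\lambda_{ji}(z_i)+L_j\eta/L.$$
Minimizing separately for each $j$ and summing,
$$\operatorname{mar}(S)\ge\operatorname{str}_\lambda(S)\ge b+\sum_jt_j-\eta.\tag{10}$$
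The right side is nonnegative by (3).

*Minimality.* Fix $s$ to be the indicator of a set $S'$, and maximize $b+\sum_jt_j$ subject to (1) and (2). By linear programming duality, the optimum is the minimum of
$$b+\sum_j\mathbb E_{a\sim\mu_j}\bigl[f_j(a)+L_j\,|\{i\in T_j\cap S':a_i\ne x_i\}|\bigr]$$
over distributions on the grids whose marginals agree. These distributions form a rational polytope, so some minimizer has rational probabilities.

Reset all coordinates in $S'$ to their values in $x$. This preserves agreement of the marginals. It does not increase the cost, because $f_j$ oscillates by at most $L_j$. By Lemma A.7, the optimum is at least $\operatorname{mar}(S')$. Every $S'$ with $\operatorname{mar}(S')\ge\eta$ is therefore feasible for the MILP. $\square$

**Proof of Theorem 6.** Suppose $(\Gamma,\epsilon)$ is unfrustrated, and fix $S$ and $\eta>0$. The preceding argument needs only continuity. In (2), replace $L_j$ by the oscillation of $f_j$. Choose the grids so fine that rounding changes the components by at most $\eta$ in total. The duality argument and (10) then give a rebalancing with $\operatorname{str}_\lambda(S)\ge\operatorname{mar}(S)-\eta$.

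Conversely, suppose $(\Gamma,\epsilon)$ is frustrated. Compile
$$\mathbb I[p=q]+\mathbb I[q=q']+\mathbb I[q'=p]$$
with sufficiently small $\delta$, and let $S$ be the set of constants. Two of any three bits are equal, so $\operatorname{mar}(S)\ge0.9$.

In each of the three pair gadgets, mix uniformly the optimal assignments with terminals $(\mathbf 0,\mathbf 1)$ and $(\mathbf 1,\mathbf 0)$. In each penalty gadget, mix those with terminal $\mathbf 0$ and terminal $\mathbf 1$. This gives consistent distributions with $b+\sum_j\mathbb E_{\mu_j}f_j\le0.1$. By consistency, rebalancing does not change this sum. Since a minimum is at most an expectation, $\operatorname{str}_\lambda(S)\le0.1$ for every $\lambda$. $\square$
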